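# Set k-Cover from Max k-Cut: A Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set $k$-Cover asks for a division of sensors into $k$ time slots that maximizes total coverage. Deshpande, Khuller, Malekian and Toossi reduce it to Max $k$-Cut and state the approximation ratio $\frac1d+\frac{\alpha_k}{2}(1-\frac1d)$. Here each region has at most $d$ sensors, and $\alpha_k\le 1$ is the ratio of the Frieze–Jerrum algorithm.

We prove the larger ratio $\frac{d+1}{2d}$ by a counting argument of a few lines, for all $k$ and $d$, after two small additions to the algorithm. The cut is made locally optimal, and if $k<d$ and regions have unequal numbers of sensors, the reduction uses at most $k$ sensors per region. Some change is unavoidable: we show that the stated guarantee is false for the unmodified algorithm. It does hold for that algorithm if $k\ge 2d-1$, or if every region has exactly $d\le4$ sensors.

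## 1 Introduction

A sensor network lasts longer if its sensors take turns being active, but regions may then go unwatched for part of the time. Set $k$-Cover models this trade-off with a hypergraph $G=(V,E)$. The vertices are the sensors, and each region gives a hyperedge consisting of the sensors that can monitor it. Hyperedges are nonempty, may be repeated, and have size at most $d$. We assume $k,d\ge2$.

A schedule is a coloring of $V$ with $k$ colors. Its *benefit* $B$ is the number of distinct colors in a hyperedge, summed over all hyperedges. The maximum benefit satisfies

$$\mathrm{OPT}\le L:=\sum_{h\in E}\min(|h|,k).$$

Deshpande, Khuller, Malekian and Toossi [5] form a multigraph $G'$ by placing a clique on every hyperedge. They color $G'$ with the Max $k$-Cut algorithm of Frieze and Jerrum [6]. Their Theorem 1 asserts that the resulting benefit is at least $\rho\cdot\mathrm{OPT}$, where

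$$\rho=\frac1d+\frac{\alpha_k}{2}\Big(1-\frac1d\Big)\le\frac{d+1}{2d}.$$

They give the argument for the case where $k\ge d$ and $G$ is *$d$-uniform*, meaning that all hyperedges have size $d$.

**Outline of Contributions:**

Section 3.2 contains the short proof. If $k\ge d$ or $G$ is $d$-uniform, every coloring that cuts at least a $1-\frac1k$ fraction of the edges of $G'$ has benefit at least $\frac{d+1}{2d}L$ (Theorem 1). Local improvement turns any cut into such a cut, and trimming the hyperedges handles all other instances (Corollary 1). This proof depends on nothing later in the paper.

The rest of the paper concerns the unmodified algorithm. We prove the ratio $\rho$ for it when $k\ge2d-1$, and when $G$ is $d$-uniform with $d\le4$ (Theorem 2). **The literal statement in [5] cannot be proved in general, because it is false.** Section 4 gives $d$-uniform instances with $k=d$ on which the expected ratio is below $0.4$, although $\rho>\frac12$. The same instances show that the constant in Theorem 1 is best possible up to $O(1/d)$.

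## 2 Prior Work

Abrams, Goel and Plotkin [1] showed that a uniformly random coloring has expected ratio at least $1-1/e$. For $d\ge4$ this exceeds $\frac{d+1}{2d}$. Thus the bounds discussed here measure how well a large cut serves as a cover, and we do not claim a better ratio for Set $k$-Cover itself.

The closest work is [5], and we know of no other proof of its guarantee. That analysis estimates both the fewest and the most cut edges in a hyperedge with a given number of colors. It then passes from the optimal cover to the maximum cut, from there to the computed cut, and back to a cover. Its Lemma 2 needs a hyperedge with $t$ colors to contribute at most $d(t-1)$ cut edges. This fails for $d\ge5$: for example, five vertices split as $2+3$ contribute six. Our proof uses neither extremal estimate and never examines an optimal cover or a maximum cut.

Our tools are classical. The two inequalities in Section 3.2 are counting forms of the Bonferroni and Chung–Erdős [3] bounds for a union, which Dawson and Sankoff [4] jointly sharpened. The bound for locally optimal cuts is folklore. The parabola in Section 4.1 is borrowed from the standard construction of small Kakeya sets in a finite plane (see [2]).

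## 3 Max k-cut approach

An edge of $G'$ is *cut* if its ends have different colors. Edges are counted with multiplicity. The Frieze–Jerrum algorithm, recalled in Appendix A, returns a $k$-cut whose expected size is at least $\alpha_k$ times the maximum. By [6],

$$1-\frac1k<\alpha_k\le1,\qquad \alpha_k=1-\frac1k+O\Big(\frac{\ln k}{k^2}\Big). \tag{1}$$

We analyze the following algorithm. Step 2 alone is the algorithm of [5].

1. If $k<d$ and $G$ is not $d$-uniform, trim each hyperedge of size more than $k$ to any $k$ of its vertices.
2. Form $G'$ and run the Frieze–Jerrum algorithm on it.
3. While recoloring a single vertex enlarges the cut, do so.

Step 3 makes at most as many moves as $G'$ has edges. It never shrinks the cut, so Steps 2 and 3 together are still a polynomial-time $\alpha_k$-approximation for Max $k$-Cut.

### 3.1 Analysis for d = 2

When $d=2$, a hyperedge $h$ has $|h|$ colors unless it is an uncut edge, in which case it loses one. So $B$ equals $\sum_h|h|$ minus the number of uncut edges. For larger $d$ this identity becomes an inequality in the useful direction, which suggests counting uncut edges.

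### 3.2 Analysis for general d

**Theorem 1.** *Suppose that $k\ge d$ or that $G$ is $d$-uniform. Every coloring that leaves at most a $1/k$ fraction of the edges of $G'$ uncut satisfies*

$$B\ \ge\ \frac{d+1}{2d}\,L\ \ge\ \rho\cdot\mathrm{OPT}.$$

**Definitions:**

- $N=\sum_h|h|$ is the total size of the hyperedges.
- $M=\sum_h\binom{|h|}2\le\frac{d-1}2N$ is the number of edges of $G'$.
- $U$ is the number of uncut edges.

*Proof.* For each hyperedge and each color present in it, record how many of its vertices have that color. This gives $B$ positive integers $n_1,\dots,n_B$ with

$$\sum_i n_i=N,\qquad \sum_i\binom{n_i}2=U\le\frac Mk\le\frac{d-1}{2k}N.$$

Suppose $k\ge d$, so that $L=N$. Every positive integer $n$ satisfies $n-1\le\binom n2$. Summing gives

$$B\ge N-U, \tag{2}$$

and hence $B\ge\big(1-\frac{d-1}{2d}\big)N=\frac{d+1}{2d}L$.

Otherwise $k\le d-1$ and $G$ is $d$-uniform, so $kN=dL$. By Cauchy–Schwarz,

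$$B\ge\frac{N^2}{\sum_i n_i^2}=\frac{N^2}{N+2U}\ge\frac{kN}{k+d-1}\ge\frac{d}{2(d-1)}L\ge\frac{d+1}{2d}L.\qquad\square$$

**Corollary 1.** *For all $k,d\ge2$ and every hypergraph with hyperedges of size at most $d$, every run of Steps 1–3 has benefit at least $\frac{d+1}{2d}\mathrm{OPT}\ge\rho\cdot\mathrm{OPT}$.*

*Proof.* After Step 3, each vertex has a color that is least frequent among its neighbors, counted with multiplicity. So at most a $1/k$ fraction of its edges are uncut, and summing over vertices gives $U\le M/k$.

If Step 1 was skipped, apply Theorem 1. Otherwise apply it to the trimmed hypergraph, with $k$ in place of $d$. Trimming preserves $L$, and restoring the removed vertices cannot lower the benefit. Thus $B\ge\frac{k+1}{2k}L\ge\frac{d+1}{2d}L$. $\square$

### 3.3 Analysis without Steps 1 and 3

Call a coloring *$\alpha_k$-approximate* if its cut has at least $\alpha_k$ times the maximum size. Part (b) below is the argument of [5], in the range where its estimates hold.

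**Theorem 2.** *Suppose that (a) $k\ge2d-1$, or (b) $G$ is $d$-uniform with $d\le4$. Then every $\alpha_k$-approximate coloring has benefit at least $\rho\cdot\mathrm{OPT}$, and Step 2 alone has expected benefit at least $\rho\cdot\mathrm{OPT}$.*

*Proof.* (a) Let $\delta=1-\alpha_k\in[0,1/k]$. The maximum cut is locally optimal, so it has at least $(1-\frac1k)M$ edges. Hence $U\le(\delta+\frac1k)M$. Also $(d-1)\delta+\frac dk\le\frac{2d-1}k\le1$, which rearranges to $\delta+\frac1k\le\frac{1+\delta}d$. Inequality (2) holds for every coloring, so

$$B\ge\Big(1-\frac{(d-1)(1+\delta)}{2d}\Big)N=\rho N\ge\rho\cdot\mathrm{OPT}.$$

(b) Let a hyperedge have $t$ colors and $c$ cut pairs. Apart from $(t,c)=(1,0)$, the possibilities are:

- $(2,1)$ for $d=2$;
- $(2,2),(3,3)$ for $d=3$;
- $(2,3),(2,4),(3,5),(4,6)$ for $d=4$.

In all cases $\frac d2(t-1)\le c\le d(t-1)$. Sum the upper bound for our coloring and the lower bound for an optimal cover. This gives $B-|E|\ge\frac{\alpha_k}2(\mathrm{OPT}-|E|)$, and the claim follows from $|E|\ge\mathrm{OPT}/d$.

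Both parts bound $B$ from below by an increasing affine function of the cut size, so both also apply in expectation. $\square$

## 4 Counterexamples to the unmodified guarantee

### 4.1 Uniform hyperedges

**Theorem 3.** *For every odd prime $p$ there is a $p$-uniform instance with $k=d=p$, and hence $\rho>\frac12$, such that as $p\to\infty$:*

*(i) some maximum $k$-cut has benefit at most $(\frac12+O(\frac1p))\,\mathrm{OPT}$;*

*(ii) Step 2 alone has expected benefit at most $(1-e^{-1/2}+o(1))\,\mathrm{OPT}$, whichever optimal SDP solution it rounds;*

*(iii) some $\alpha_k$-approximate coloring has benefit at most $(\frac7{16}+o(1))\,\mathrm{OPT}$.*

Since $1-e^{-1/2}<0.394$, the guarantee in [5] fails both as a statement about the expected output and as a statement about all $\alpha_k$-approximate cuts.

*Proof.* By (1), $\rho\ge\frac1p+\frac12(1-\frac1p)^2>\frac12$.

Let $V=\mathbb F_p^2$, let $Y=\{0\}\times\mathbb F_p$, and define the coloring $\varphi(x,y)=y-x^2$. The hyperedges are:

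- every affine line, taken $p$ times;
- for each $u\in V$, the set $h_u$ obtained from $Y$ by replacing $(0,\varphi(u))$ with $u$.

Note that $h_u=Y$ for $u\in Y$, and that $\varphi$ uses each color exactly once on every $h_u$.

There are $p^3$ copies of non-vertical lines. Coloring $(x,y)$ by $x$ gives each of them $p$ colors, so $\mathrm{OPT}\ge p^4$. The other $2p^2$ hyperedges contribute at most $2p^3$ to any benefit. On the line $y=ax+b$,

$$\varphi=b+a^2/4-(x-a/2)^2,$$

so $\varphi$ takes exactly $\frac{p+1}2$ values on each non-vertical line.

The multigraph $G'$ consists of $p$ copies of the complete graph on $V$, together with the cliques on the sets $h_u$. Its SDP is therefore equivalent to minimizing

$$p\,\Big\|\sum_{w\in V}v_w\Big\|^2+\sum_{u\in V}\Big\|\sum_{w\in h_u}v_w\Big\|^2 \tag{3}$$

over unit vectors with pairwise inner products at least $-\frac1{p-1}$. Let $(a_c)_{c\in\mathbb F_p}$ be the regular simplex of Appendix A. All color classes of $\varphi$ have size $p$, so $v_u=a_{\varphi(u)}$ makes (3) zero.

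(i) The coloring $\varphi$ attains the SDP optimum, so it is a maximum cut. Its benefit is at most $p^3\cdot\frac{p+1}2+2p^3$.

(ii) In any optimal SDP solution, each vector sum in (3) vanishes. The $p$ unit vectors on $Y$ sum to zero, so their average pairwise inner product is $-\frac1{p-1}$. The constraints force every one of these inner products to equal $-\frac1{p-1}$. Comparing the sums over $Y$ and $h_u$ gives $v_u=v_{(0,\varphi(u))}$. Hence $v_u=a_{\varphi(u)}$ is the only optimum, up to isometry.

The rounding therefore returns $f\circ\varphi$, where $f(c)$ is the color it gives to $a_c$. By Lemma 1 in Appendix A, the expected number of colors on each non-vertical line is at most

$$p\big(1-(1-1/p)^{(p+1)/2}\big)+o(p)=(1-e^{-1/2}+o(1))\,p.$$

Summing over the hyperedges proves (ii).

(iii) Choose $j=\lfloor p/4\rfloor$ disjoint pairs of colors of $\varphi$ uniformly at random, and merge each pair. Any two color classes of $\varphi$ are joined by exactly $p^3+p^2$ edges. So the cut loses a fraction $j/\binom p2\le\frac1{2(p-1)}$ of its edges. By (1), the new coloring is $\alpha_p$-approximate for large $p$, whichever pairs are chosen.

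A given non-vertical line contains both colors of a random pair with probability $\frac{p+1}{4p}>\frac14$. Its expected number of colors is thus at most $\frac{p+1}2-\frac j4=(\frac7{16}+o(1))p$. Some choice of pairs therefore has total benefit at most $(\frac7{16}+o(1))p^4$. $\square$

### 4.2 Hyperedges of different sizes

Theorem 1 excludes non-uniform instances with $k<d$. The next example shows that this exclusion is needed, which is why we use Step 1.

**Theorem 4.** *For $k=5$ and every sufficiently large power $d$ of $5$, there is an instance with hyperedges of sizes $5$ and $d$ on which every maximum cut of $G'$, and every output of Step 2 alone, has benefit below $\frac13\mathrm{OPT}$. Here $\rho>\frac25$.*

*Proof.* By (1), $\rho>\alpha_5/2>\frac25$.

Let $V=\mathbb F_d^2$, and take every non-vertical line twice. View each column $C=\{x\}\times\mathbb F_d$ as an affine space over $\mathbb F_5$, and take each of its five-point lines once. There are $s=d^2(d-1)/20$ small hyperedges. The large ones contribute at most $10d^2=o(s)$ to any benefit. A uniformly random coloring shows that $\mathrm{OPT}\ge5(1-(4/5)^5)s>3.3s$.

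Two vertices are joined once in $G'$ if they share a column, and twice otherwise. So the SDP is equivalent to minimizing

$$2\,\Big\|\sum_{w\in V}v_w\Big\|^2-\sum_C\Big\|\sum_{w\in C}v_w\Big\|^2.$$

This is at least $-d^3$, and equality requires the vectors within each column to coincide. Giving each color to $d/5$ whole columns attains equality. Hence every maximum cut and every rounded SDP optimum is constant on columns, and has benefit $s+o(s)$. $\square$

## 5 Conclusions

When $k\ge d$ or the hypergraph is $d$-uniform, the coverage guarantee needs just one property of the cut: it is at least as large as the average cut. Counting uncut edges then gives the ratio $\frac{d+1}{2d}$, and trimming extends this to all instances. An $\alpha_k$-approximate cut need not have that property, but local improvement supplies it. The proof therefore applies to any Max $k$-Cut method followed by Step 3.

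## References

[1] Z. Abrams, A. Goel, and S. Plotkin. Set k-cover algorithms for energy efficient monitoring in wireless sensor networks. In *IPSN '04*, pages 424–432, 2004.

[2] A. Blokhuis and F. Mazzocca. The finite field Kakeya problem. arXiv:0911.4370.

[3] K. L. Chung and P. Erdős. On the application of the Borel–Cantelli lemma. *Trans. Amer. Math. Soc.*, 72:179–186, 1952.

[4] D. A. Dawson and D. Sankoff. An inequality for probabilities. *Proc. Amer. Math. Soc.*, 18:504–507, 1967.

[5] A. Deshpande, S. Khuller, A. Malekian, and M. Toossi. Energy efficient monitoring in sensor networks. Manuscript, University of Maryland. Versions appear in *LATIN 2008*, LNCS 4957, pages 436–448, and *Algorithmica*, 59(1):94–114, 2011. Our numbering and comments refer to the manuscript, which we have not compared with the published texts.

[6] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

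## A Appendix: SDP Background

This appendix is needed only for the counterexamples. The algorithm of [6] solves the semidefinite program (SDP)

$$\max\ \frac{k-1}k\sum_{uw\in E(G')}(1-v_u\cdot v_w)\quad\text{subject to}\quad\|v_u\|=1,\quad v_u\cdot v_w\ge-\frac1{k-1}\quad(u,w\in V).$$

As usual, we take it to be solved exactly. The algorithm then draws independent standard Gaussian vectors $g_1,\dots,g_k$ and gives $u$ the color $j$ that maximizes $g_j\cdot v_u$.

The *regular simplex* consists of the unit vectors $a_c=\sqrt{k/(k-1)}\,(\mathbf e_c-\frac1k\mathbf 1)\in\mathbb R^k$, one for each color $c$. They sum to zero and have pairwise inner products $-\frac1{k-1}$. A coloring $\chi$ gives the feasible solution $v_u=a_{\chi(u)}$, whose value is the size of its cut.

For large $k$, the rounding colors the simplex almost as if its vertices were independent.

**Lemma 1.** *Let $f(c)$ be the color that the rounding gives to $a_c$. As $k\to\infty$, uniformly over sets $S$ of indices,*

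$$\mathbb E|f(S)|\le k\big(1-(1-1/k)^{|S|}\big)+o(k).$$

*Proof.* We have $f(c)=\arg\max_j(g_{jc}-\bar g_j)$, where $\bar g_j\sim\mathcal N(0,1/k)$ is the mean of the coordinates of $g_j$. The colors $f_0(c)=\arg\max_j g_{jc}$ are independent and uniform, so $\mathbb E|f_0(S)|=k(1-(1-1/k)^{|S|})$. Also, $|f(S)|$ exceeds $|f_0(S)|$ by at most the number of $c$ with $f(c)\ne f_0(c)$. By symmetry it suffices to show that $\Pr[f(c)\ne f_0(c)]\to0$ for one $c$.

Put $\eta=k^{-1/4}$. Then $f(c)=f_0(c)$ whenever both of the following hold:

- $|\bar g_j|\le\eta/2$ for every $j$;
- the largest of $g_{1c},\dots,g_{kc}$ exceeds all the others by more than $\eta$.

By the Gaussian tail bound, the first event fails with probability at most $2k\exp(-\sqrt k/8)\to0$.

For the second, let $\psi$ and $\Phi$ be the standard normal density and distribution function. The maximum $Z$ of $k$ independent standard normals has density $k\psi\Phi^{k-1}$ and satisfies the standard bound $\mathbb EZ\le\sqrt{2\ln k}$. By Jensen's inequality, the probability of the second event is

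$$k\int_{\mathbb R}\psi(x+\eta)\Phi(x)^{k-1}\,dx=\mathbb E\exp\big(-\eta Z-\eta^2/2\big)\ge\exp\big(-\eta\sqrt{2\ln k}-\eta^2/2\big)\to1.\qquad\square$$
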